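# A short proof for ε-generalized Nash equilibria with uncertain coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the approximation theorem of Chen, Ming, Hong, and Yi (2021) for games whose shared linear constraint has coefficients in compact convex uncertainty sets. As in their work, the action sets are closed and convex, the costs are Lipschitz and differentiable in each player's own action, the pseudo-gradient is strongly monotone, and a Slater point exists. We first show that the worst-case variational equilibrium exists and is unique. Then we show that every solution of the variational inequality built from inscribed polyhedrons yields an ε-generalized Nash equilibrium after an explicit step toward the Slater point, with ε linear in the Hausdorff error. The uncorrected solution admits no profitable feasible deviation and approaches the equilibrium at a square-root rate. Finally, an example shows that both orders are attained, and that the uncorrected solution can violate the constraint. The proof uses only linear programming duality, Brouwer's theorem, and elementary convexity.

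**Keywords:** Generalized Nash equilibrium; Uncertainty; Coupled constraint; Polyhedral approximation

## 1. Introduction

Games in which players share a limited resource are usually studied through the generalized Nash equilibrium (GNE) and its refinement, the variational GNE (Facchinei & Kanzow, 2010; Kulkarni & Shanbhag, 2012). When the data are uncertain, robust optimization leads to equilibria in the worst case (Aghassi & Bertsimas, 2006). If the uncertainty in the shared constraint is polyhedral, duality turns the robust game into a deterministic one with extra variables (Bertsimas, Brown, & Caramanis, 2011; Fochesato, Fabiani, & Lygeros, 2023).

For general convex uncertainty sets, Chen, Ming, Hong, and Yi (2021) proposed an approximation by inscribed polyhedrons. Their main theorem (Theorem 2) states that the worst-case variational GNE exists and is unique, and that a solution of the resulting variational inequality (VI) induces an ε-GNE of the original game. Their proof inserts vertices one at a time and controls the rotation of the facets by an expansion in $SO(n)$. It then applies Tikhonov regularization and sensitivity theorems for VIs. The only other proof we know is that of Xu, Chen, and Qi (2022, Theorem 5.4). It uses an angular metric, a converse Lyapunov theorem, and the theory of perturbed dynamical systems, and it bounds ε through comparison functions that are not explicit.

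Both proofs compare the solutions for two polyhedrons. This comparison can be avoided. Shrinking the uncertainty sets enlarges the feasible set, so the approximate solution already satisfies the variational inequality against every truly feasible profile. It only remains to make that solution feasible, which takes one convex combination.

The contributions are as follows.

- Under the assumptions of Chen et al. (2021), recalled in Assumption 1, we prove their theorem in four short steps. We use none of their lemmas, no geometry of facets, no sensitivity theorem, and no dynamics.
- The same steps give an explicit ε that is linear in the Hausdorff error, and a square-root bound on the distance to the exact equilibrium. Neither order can be improved in general.
- We make the word "induces" precise. If it means that the action part of the VI solution is itself an ε-GNE, then the statement is false, because that profile can be infeasible (Example 1). We prove that this profile satisfies the required cost inequality with ε = 0, and that an explicit nearby profile satisfies the entire definition.

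The individual devices are classical. The function $\Psi$ below is due to Nikaidô and Isoda (1955), and the fixed-point argument follows Rosen (1965). The step toward a Slater point underlies the error bound of Robinson (1975). The distance estimate is of the type given by Falk (1974). Tatarenko, Latafat, and Bemporad (2026) use a Slater error bound and a similar estimate for a penalty approximation of strongly monotone games. Our contribution is to reduce the theorem to these devices.

Section 2 collects the standard facts that we use, and Section 3 describes the game. Section 4 states and proves the theorem. Section 5 discusses local ways to restore feasibility and gives the example, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\delta_H$ for the Hausdorff metric. For compact sets $R\subseteq U$, the number $\delta_H(R,U)$ is the largest distance from a point of $U$ to $R$.

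A map $F$ is $\omega$-strongly monotone on $C$, where $\omega>0$, if $(F(x)-F(y))^{\mathrm T}(x-y)\ge\omega\|x-y\|^2$ for all $x,y\in C$. A point $x\in C$ solves $\mathrm{VI}(C,F)$ if $F(x)^{\mathrm T}(y-x)\ge0$ for all $y\in C$.

We use three textbook facts.

- **Convexity.** Let $f$ be differentiable on a convex set $C$. Every minimizer of $f$ over $C$ solves $\mathrm{VI}(C,\nabla f)$. If $\nabla f$ is $\omega$-strongly monotone on $C$, then $f$ is strictly convex on $C$, and $f(y)\ge f(x)+\nabla f(x)^{\mathrm T}(y-x)+\frac\omega2\|y-x\|^2$ for all $x,y\in C$.
- **Linear programming duality.** If $\{a:Da\le d\}$ is nonempty and bounded, then for every $v$,
$$\max\{a^{\mathrm T}v: Da\le d\}=\min\{\lambda^{\mathrm T}d:\lambda\ge0,\ D^{\mathrm T}\lambda=v\},$$
and both extrema are attained.
- **Brouwer's theorem.** A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.

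## 3. Problem formulation

There are $N$ players. Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^n$ and has the cost $J_i(x_i,x_{-i})$, where $x_{-i}$ collects the other actions. Let $\Omega=\prod_i\Omega_i$. Given nonempty compact convex sets $\mathcal U_j\subseteq\mathbb R^n$, player $i$ solves

$$\min_{x_i\in\Omega_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad\sum_{j=1}^N a_j^{\mathrm T}x_j\le b_0\ \text{ for all }a_j\in\mathcal U_j.\tag{1}$$

The worst-case feasible set is therefore

$$X=\{x\in\Omega:g(x)\le0\},\qquad g(x)=\sum_{j=1}^N\max_{a\in\mathcal U_j}a^{\mathrm T}x_j-b_0,$$

where $g$ is convex and continuous. Let $F(x)=\mathrm{col}\{\nabla_{x_1}J_1(x),\dots,\nabla_{x_N}J_N(x)\}$ be the pseudo-gradient.

**Definition 1.** For $\varepsilon\ge0$, a profile $x$ is an *ε-GNE* of (1) if $x\in X$ and, for every $i$,

$$J_i(x)\le J_i(y_i,x_{-i})+\varepsilon\quad\text{whenever }(y_i,x_{-i})\in X.\tag{2}$$

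A *variational GNE* of (1) is a solution of $\mathrm{VI}(X,F)$.

**Assumption 1.**

- The set $\Omega$ is closed and convex. Each $J_i$ is $c$-Lipschitz on $\Omega$ and differentiable in $x_i$, and $F$ is $\omega$-strongly monotone on $\Omega$.
- There is $\bar x\in\Omega$ with $s:=-g(\bar x)>0$.

This follows from Assumption 1 of Chen et al. (2021), since their strict inequality is preserved when we maximize over the compact sets $\mathcal U_j$. Continuity of $F$ is not assumed. Their Assumption 2 concerns communication between players and is not needed here.

## 4. Problem approximation

We first construct the approximate VI and eliminate its dual variables. Then we state the main theorem, establish one lemma, and give the proof.

For each $j$, let $R_j=\{a:D^ja\le d^j\}$ be a nonempty polyhedron contained in $\mathcal U_j$, for instance an inscribed one. Define $g_R$ and $X_R$ as $g$ and $X$ were defined, with $R_j$ in place of $\mathcal U_j$. Put

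$$r_j=\sup_{x_j\in\Omega_j}\|x_j\|,\qquad \eta=\sum_{j=1}^N r_j\,\delta_H(R_j,\mathcal U_j),\qquad \rho=\frac{\eta\,\operatorname{diam}\Omega}{s}.$$

These numbers are finite by Lemma 2 below. Every point of $\mathcal U_j$ lies within $\delta_H(R_j,\mathcal U_j)$ of a point of $R_j\subseteq\mathcal U_j$. Hence the Cauchy–Schwarz inequality gives

$$g_R\le g\le g_R+\eta\ \text{ on }\Omega,\qquad\text{and in particular}\quad X\subseteq X_R.\tag{3}$$

Up to the order of the coordinates, the variational inequality of Chen et al. (2021) is $\mathrm{VI}(\Xi,G)$, where $G(x,\lambda)=\mathrm{col}\{F(x),0\}$ and

$$\Xi=\Big\{(x,\lambda):\ x\in\Omega,\ \ \lambda_j\ge0\text{ and }(D^j)^{\mathrm T}\lambda_j=x_j\text{ for all }j,\ \ \sum_{j=1}^N\lambda_j^{\mathrm T}d^j\le b_0\Big\}.$$

**Lemma 1.** *A profile $x$ solves $\mathrm{VI}(X_R,F)$ if and only if $(x,\lambda)$ solves $\mathrm{VI}(\Xi,G)$ for some $\lambda$.*

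**Proof.** Apply linear programming duality to each term of $g_R$. It shows that $x\in X_R$ exactly when $(x,\lambda)\in\Xi$ for some $\lambda$. The inequality defining $\mathrm{VI}(\Xi,G)$ reads $F(x)^{\mathrm T}(y-x)\ge0$ and does not involve the dual variables. ∎

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Game (1) has exactly one variational GNE $x^*$, and $\mathrm{VI}(\Xi,G)$ has a solution.*

*(ii) For any solution $(x^R,\lambda)$ of $\mathrm{VI}(\Xi,G)$, the profile*

$$\hat x=\frac{s\,x^R+\eta\,\bar x}{s+\eta}$$

*is an ε-GNE of (1) with $\varepsilon=2Nc\rho$, and $\|\hat x-x^R\|\le\rho$.*

*(iii) The profile $x^R$ itself satisfies (2) with $\varepsilon=0$. Moreover,*

$$g(x^R)\le\eta,\qquad\omega\|x^R-x^*\|^2\le\|F(x^*)\|\,\rho.$$

The proof works with the Nikaidô–Isoda function

$$\Psi(x,y)=\sum_{i=1}^N\big[J_i(y_i,x_{-i})-J_i(x)\big],\qquad x,y\in\Omega.$$

Its definition gives $\Psi(x,x)=0$ and $\nabla_y\Psi(x,x)=F(x)$. If $y$ differs from $x$ only in block $i$, then $\Psi(x,y)=J_i(y)-J_i(x)$.

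**Lemma 2.** *Under Assumption 1, $\Omega$ is compact, each $\Psi(x,\cdot)$ is strictly convex on $\Omega$, and for all $x,x',y,y'\in\Omega$,*

$$\Psi(x,y)\ge F(x)^{\mathrm T}(y-x),\tag{4}$$

$$|\Psi(x,y)-\Psi(x',y')|\le Nc\,\big(2\|x-x'\|+\|y-y'\|\big).\tag{5}$$

**Proof.** Inequality (5) follows by applying the Lipschitz bound to each term.

Apply the strong monotonicity of $F$ to two profiles that differ only in block $i$. It shows that $\nabla_{x_i}J_i(\cdot,x_{-i})$ is $\omega$-strongly monotone on $\Omega_i$. Thus $\nabla_y\Psi(x,\cdot)$ is $\omega$-strongly monotone on $\Omega$. Hence $\Psi(x,\cdot)$ is strictly convex, and together with (5),

$$F(x)^{\mathrm T}(y-x)+\tfrac\omega2\|y-x\|^2\le\Psi(x,y)\le Nc\|y-x\|.$$

This gives (4). With $x$ fixed, it also gives $\|y-x\|\le2(Nc+\|F(x)\|)/\omega$ for all $y\in\Omega$, so the closed set $\Omega$ is bounded. ∎

**Proof of Theorem 1.**

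*Step 1: Existence and uniqueness.* Let $K\subseteq\Omega$ be nonempty, closed, and convex. For $x\in K$, let $T(x)$ be the unique minimizer of $\Psi(x,\cdot)$ over $K$. Since $\Psi$ is continuous, $T$ has a closed graph. Since $K$ is compact, $T$ is therefore continuous, and Brouwer's theorem gives a fixed point $x=T(x)$. The first-order condition at this minimizer says that $x$ solves $\mathrm{VI}(K,F)$.

If $x'$ is another solution, adding the two variational inequalities gives $(F(x)-F(x'))^{\mathrm T}(x-x')\le0$, so $x'=x$. Taking $K=X$ and $K=X_R$, both of which contain $\bar x$, and using Lemma 1, we obtain (i).

*Step 2: Feasibility.* By Lemma 1, $x^R$ solves $\mathrm{VI}(X_R,F)$. By (3), $g(x^R)\le\eta$. Convexity now gives $\hat x\in\Omega$ and

$$g(\hat x)\le\frac{s\eta-\eta s}{s+\eta}=0.$$

Thus $\hat x\in X$. Also, $\|\hat x-x^R\|=\frac{\eta}{s+\eta}\|\bar x-x^R\|\le\rho$.

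*Step 3: Deviations.* Since $X\subseteq X_R$, inequality (4) gives

$$\Psi(x^R,y)\ge F(x^R)^{\mathrm T}(y-x^R)\ge0\qquad\text{for all }y\in X.\tag{6}$$

Let $w\in\Omega$, and let $y=(y_i,w_{-i})\in X$ be a feasible deviation from $w$. By (6) and (5),

$$J_i(w)-J_i(y)=-\Psi(w,y)\le\Psi(x^R,y)-\Psi(w,y)\le2Nc\,\|w-x^R\|.$$

The choice $w=\hat x$ proves (ii). The choice $w=x^R$ proves the first claim of (iii).

*Step 4: Distance.* We use, in order, strong monotonicity, (6) with $y=x^*$, and $\mathrm{VI}(X,F)$ tested at $\hat x$:

$$\begin{aligned}\omega\|x^*-x^R\|^2&\le\big(F(x^*)-F(x^R)\big)^{\mathrm T}(x^*-x^R)\\&\le F(x^*)^{\mathrm T}(x^*-x^R)\\&\le F(x^*)^{\mathrm T}(\hat x-x^R)\le\|F(x^*)\|\,\rho.\end{aligned}$$

This completes the proof. ∎

**Remark 1.** Every accuracy $\varepsilon>0$ is attainable with inscribed polyhedrons. Let $R_j$ be the convex hull of a finite $\delta$-net in the boundary of $\mathcal U_j$. Since $\mathcal U_j$ is the convex hull of its boundary, $\delta_H(R_j,\mathcal U_j)\le\delta$. The quantities $N$, $c$, $s$, $r_j$, $\operatorname{diam}\Omega$, and $F(x^*)$ do not depend on the polyhedrons. Hence $\varepsilon=O(\delta)$ and $\|x^R-x^*\|=O(\sqrt\delta)$.

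**Remark 2.** We compare Theorem 1 with Theorem 2 of Chen et al. (2021).

- Our theorem covers every solution of $\mathrm{VI}(\Xi,G)$, including those that satisfy their first-order conditions (8).
- They obtain the variational GNE as the limit of $x^R$. By (iii), this limit exists and equals $x^*$.
- Their final estimate concerns deviations $y_i$ with $J_i(x^*)\le J_i(y_i,x^*_{-i})$. By (4), these include all $y_i$ with $(y_i,x^*_{-i})\in X$. For such deviations, the Lipschitz bound and (iii) recover the estimate with an explicit rate:
$$J_i(x^R)-J_i(y_i,x^R_{-i})\le2c\|x^R-x^*\|\le2c\sqrt{\|F(x^*)\|\rho/\omega}.$$
- Their proof does not check that $x^R\in X$. By (6), this inclusion forces $x^R=x^*$. So the uncorrected profile meets Definition 1 only when it happens to be the exact equilibrium.

**Remark 3.** Xu et al. (2022) assume that $\Omega$ is compact and that $F$ is only strictly monotone. In that setting $\Psi(x,\cdot)$ is still strictly convex, and (4) and (5) still hold. Steps 1–3 apply unchanged and give all of Theorem 1 except the bound on $\|x^R-x^*\|$.

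## 5. Distributed implementation and analysis

The correction in Theorem 1 is local: player $i$ needs only $x_i^R$, $\bar x_i$, and the common weight $\eta/(s+\eta)$.

If the players do not know a Slater point, they can instead tighten the constraint in advance. This is a standard device, used for uncertain games by Pantazis, Fele, and Margellos (2024), for example. In the algorithm of Chen et al. (2021), player $i$ holds a share $b_i$ of $b_0$. Lowering this share by the locally known amount $r_i\,\delta_H(R_i,\mathcal U_i)$ lowers $b_0$ by $\eta$. The next result concerns the solutions of the tightened VI; we do not revisit the convergence of the algorithm.

**Corollary 1.** *Let Assumption 1 hold and let $\eta\le s$. Define $\Xi'$ as $\Xi$, with $b_0-\eta$ in place of $b_0$. Then $\mathrm{VI}(\Xi',G)$ has a solution, and the action part $x'$ of any solution is itself an ε-GNE of (1) with $\varepsilon=Nc\rho$.*

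**Proof.** By (3), the set $X'=\{x\in\Omega:g_R(x)\le-\eta\}$ contains $\bar x$ and is contained in $X$. Step 1 and Lemma 1, applied with $b_0-\eta$, show that a solution exists and that $x'$ solves $\mathrm{VI}(X',F)$. In particular, $x'\in X$.

Let $y=(y_i,x'_{-i})\in X$, and put $y'=y+\frac\eta s(\bar x-y)\in\Omega$. Then $g_R(y')\le g(y')\le-\eta$, so $y'\in X'$, and (4) gives $\Psi(x',y')\ge0$. Since $\|y-y'\|\le\rho$, inequality (5) yields

$$J_i(x')-J_i(y)=-\Psi(x',y)\le\Psi(x',y')-\Psi(x',y)\le Nc\rho.\qquad∎$$

The following example shows that some correction is necessary and that the orders in Theorem 1 are attained.

**Example 1.** Let $\Omega_i=[-2,2]^2$ and $J_i(x)=\frac12\|x_i-p\|^2$, where $p=(2,0)$. Let each $\mathcal U_i$ be the closed unit disc, and let $b_0=N$. Assumption 1 holds with $\omega=1$, $\bar x=0$, and $s=N$.

For $k\ge3$, put $\theta=\pi/(2k)$. Let each $R_i$ be the inscribed regular $k$-gon with a vertex at $u=(\cos\theta,\sin\theta)$. Then

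$$\delta:=\delta_H(R_i,\mathcal U_i)=1-\cos2\theta=2\sin^2\theta,\qquad\eta=2\sqrt2\,N\delta.$$

Here $\Xi$ is a polyhedron, so every solution of $\mathrm{VI}(\Xi,G)$ has multipliers satisfying the first-order conditions of Chen et al. (2021).

The profiles $x^*$ and $x^R$ are the projections of $(p,\dots,p)$ onto $X$ and $X_R$. By symmetry, each has equal blocks. Thus $x_i^*=(1,0)$, and $x_i^R$ is the projection $q$ of $p$ onto the circumscribed polygon

$$Q=\{w:a^{\mathrm T}w\le1\text{ for all }a\in R_i\}\subseteq\Omega_i.$$

With $v=(\sin\theta,-\cos\theta)$, the edge of $Q$ through $u$ is $\{u+\tau v:|\tau|\le\tan2\theta\}$. We have $p=2\cos\theta\,u+2\sin\theta\,v$, with $2\cos\theta>1$ and $2\sin\theta\le\tan2\theta$. Hence $q=u+2\sin\theta\,v$. Writing $q=(q_1,q_2)$, we obtain

$$\|q\|^2=1+2\delta,\qquad|q_2|=(2\cos\theta-1)\sin\theta\sim\sqrt{\delta/2}\quad\text{as }k\to\infty.$$

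Three conclusions follow.

- We have $g(x^R)=N(\sqrt{1+2\delta}-1)>0$ for every $k$. So $x^R$ is not an ε-GNE for any $\varepsilon$, however large $k$ is.
- We have $\|x^R-x^*\|\ge|q_2|$, so the distance has exact order $\sqrt\delta$.
- We have $\hat x_i=\sigma q$, where $\sigma=s/(s+\eta)\to1$. The deviation $y_i=(\sigma\|q\|,0)$ has the same norm as $\hat x_i$ and is feasible. It lowers the cost by
$$2\sigma(\|q\|-q_1)=\frac{2\sigma q_2^2}{\|q\|+q_1}\sim\frac\delta2.$$
So the least valid $\varepsilon$ for $\hat x$ has exact order $\delta$.

## 6. Conclusion

The approximation theorem for strongly monotone games with Lipschitz costs and a strictly feasible uncertain coupled constraint has been derived from the inclusion $X\subseteq X_R$, one convex combination, and the Lipschitz continuity of the Nikaidô–Isoda function. The argument also supplies the feasibility step required by the definition of an ε-GNE and gives error bounds of sharp order.

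A natural next question is which additional conditions on the uncertainty sets or on the placement of vertices improve the square-root rate.
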